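# The efficient frontier of time-consistent mean-variance asset-liability management under a long geometric exit time

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how well a mean-variance investor can do without commitment when the exit time is geometric with hazard rate $h\to0$. Returns, cash flow and liability rates are independent and identically distributed across periods, the discounted liability does not grow, and risk is the variance of the surplus averaged over exit dates. For arbitrage-free returns with a finite moment of order above three, we find the exact limiting trade-off between the initial payoff and the worst later payoff over all history-dependent subgame-perfect equilibria. It depends on one market constant. In a subsequent frequent-trading limit, an investor who must never prefer to withdraw keeps exactly $16/25$ of the pre-commitment value. The exponent three is critical: with one risky asset of positive mean whose loss has an infinite moment of order below three, such an investor keeps a vanishing fraction.

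## 1 Introduction

The mean-variance model of Markowitz [1] was solved in several periods by Li and Ng [2]. Cui et al. [3] replaced their embedding method by a mean-field formulation, and Yi et al. [4] applied it to an uncertain exit time. Liu et al. [5] included a liability and a cash flow correlated with the returns. These strategies are optimal at the initial date, but the investor later wishes to abandon them. Time inconsistency is one of the problems that [5] leaves for further work.

The usual response, which goes back to Strotz [6], treats the investor at each date as a separate player, called a self. Basak and Chabakauri [7], Czichowsky [8] and Ni et al. [9] computed the resulting equilibria for fixed horizons. Landriault et al. [10] studied feedback equilibria over a random horizon and showed that they need not be unique. The standard equilibrium falls far behind the pre-commitment strategy at long horizons; see the comparison by Bäuerle and Jaśkiewicz [11]. Cui et al. [12] balanced the two by adding a planner who imposes penalties. To our knowledge, it has remained unknown how good an equilibrium of the original game can be under a random horizon.

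In this paper, we answer that question for the criterion of [5] in a stationary market, as the hazard rate of a geometric exit time tends to zero. Let $J^*$ be the pre-commitment value. Under the assumptions of Section 2 and a moment of order above three, the efficient pairs of initial payoff and worst payoff, divided by $J^*$, converge to the curve

$$\bigl(2x-x^2,\;2x-(1+\chi)x^2\bigr),\qquad \frac1{1+\chi}\le x\le1 .$$

Equilibria approach every point of this curve, and no plan does better even with commitment. The market constant $\chi$ is not determined by the first two moments, although it tends to $4$ under frequent trading. For a single risky asset with a loss tail of index below three, $\chi$ is infinite.

Enforcing a plan by changing its continuation is a standard idea in repeated games [13], including games with uncertain termination [14] and models of self-control [15]. Our bounds on $\chi$ adapt the martingale inequalities of Fefferman and Doob [16] and moment identities for queues [17,18]. The contribution here is the frontier itself, with an upper bound and a multiscale construction that match.

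Section 2 sets up the model, and Section 3 derives the mean-field estimates. The main results are stated in Section 4 and illustrated in Section 5. Section 6 concludes. The longer proofs are in the Appendix.

## 2 Multi-period mean-variance model without commitment

All amounts are measured in units of the risk-free asset. Let $D_t$ be the vector of excess returns, $c_t$ the cash flow, $y_t$ the liability rate, and $v_t$ the vector of risky positions. Wealth, liability and surplus satisfy

$$w_{t+1}=w_t+D_t'v_t+c_t,\qquad Q_{t+1}=y_tQ_t,\qquad X_t=w_t-Q_t .$$

We assume the following throughout.

- **(A1)** The triples $(D_t,c_t,y_t)$ are i.i.d. and square integrable, with $0\le y_t\le1$. Dependence within a triple is arbitrary. The mean $\mu=\mathbb E D$ is nonzero and $\Sigma=\operatorname{Cov}(D)$ is positive definite.
- **(A2)** There is no arbitrage, in the sense that a *pricing kernel* exists: a bounded function $\xi>0$ of $D$ with $\mathbb E\xi=1$ and $\mathbb E[\xi D]=0$.
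- **(A3)** The exit time $\kappa$ is independent of the triples, and $\Pr\{\kappa=k\}=h\delta^{k-1}$ for $k\ge1$, where $\delta=1-h$.

Let $\mathcal F_t$ be generated by the triples before date $t$, and write $\mathbb E_t$ and $\operatorname{Var}_t$ for conditioning on it. A *plan* is an adapted process $v$ with $\sum_t\delta^t\mathbb E|v_t|^2<\infty$. Its *gain* is $G_t=\sum_{s<t}D_s'v_s$. For an adapted process $Y$, put

$$M_t(Y)=\sum_{k\ge1}h\delta^{k-1}\mathbb E_t[Y_{t+k}-Y_t],\qquad V_t(Y)=\sum_{k\ge1}h\delta^{k-1}\operatorname{Var}_t(Y_{t+k}).$$

The payoff of self $t$, given that exit has not occurred, is

$$J_t=\lambda M_t(X)-V_t(X),\qquad\lambda>0. \tag{1}$$

Up to sign and the term $\lambda X_t$, this is the criterion of [5]. As there, the variance is taken at each exit date and then averaged. Withdrawing immediately with the current surplus corresponds to the payoff zero. The pre-commitment value is $J^*=\sup_vJ_0$.

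A *policy* assigns a position, in a Borel way, to every history of past triples and past positions. We require its continuation after any history and any first move to be a plan. It is an *equilibrium* if no self can increase its payoff by changing only its own position.

A plan has *floor* $b$ if $J_t\ge b$ almost surely for every $t$. A policy has floor $b$ if this also holds after all deviations. Statements about histories are required for all past positions, outside one null set of paths of the triples.

For $\varphi\in\mathbb R$, define

$$\mathcal P_h(\varphi)=\sup\{J_0/J^*:\text{plans with floor }\varphi J^*\},$$

$$\mathcal E_h(\varphi)=\sup\{J_0/J^*:\text{equilibria with floor }\varphi J^*\},$$

with $\sup\varnothing=-\infty$. We show below that $J^*>0$ for small $h$. Since an equilibrium induces a plan, $\mathcal E_h\le\mathcal P_h$.

## 3 Mean-field formulation

We use the notation

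$$\theta^2=\mu'\Sigma^{-1}\mu,\qquad \beta=\frac1{1+\theta^2},\qquad Z=1-\beta,\qquad a=\frac{1+\theta^2}{\theta^4},\qquad a_h=\frac{1+\theta^2}{\theta^2(\theta^2+h)}.$$

The portfolio $e=\Sigma^{-1}\mu/\theta^2$ has excess return $\hat D=e'D$, with mean $1$ and variance $\theta^{-2}$. For a gain $G$, abbreviate $M_t=M_t(G)$, $V_t=V_t(G)$ and

$$m_t=hM_t=h\sum_{k\ge0}\delta^k\mathbb E_t[\mu'v_{t+k}].$$

**Lemma 1.** *For every plan, $\eta_{t+1}=G_{t+1}-G_t+\delta M_{t+1}-M_t$ is a martingale difference, and*

$$V_t\ge a_hh\sum_{k\ge0}\delta^k\bigl(\mathbb E_t[\mu'v_{t+k}]\bigr)^2\ge a_hm_t^2, \tag{2}$$

$$V_t\ge\mathbb E_t\eta_{t+1}^2+\delta\,\mathbb E_tV_{t+1}. \tag{3}$$

*Proof.* Let $s\ge t$ and $b=\mu'v_s$. Since $v_s'\Sigma v_s\ge b^2/\theta^2$, separating $b$ into its mean and its fluctuation gives

$$\operatorname{Var}_tG_{s+1}\ge\operatorname{Var}_t(G_s+b)+\frac{\operatorname{Var}_tb+(\mathbb E_tb)^2}{\theta^2}\ge\beta\operatorname{Var}_tG_s+\frac{(\mathbb E_tb)^2}{\theta^2}.$$

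Iteration, summation and Jensen's inequality yield (2). Next, $\sum_kh\delta^{k-1}\mathbb E_{t+1}G_{t+k}=G_{t+1}+\delta M_{t+1}$, and this has $\mathcal F_t$-conditional mean $G_t+M_t$. The law of total variance and the convexity of variance now give (3). □

The untraded part of the surplus, $F_t=\sum_{s<t}c_s-Q_t$, satisfies $|M_t(F)|+V_t(F)\le C/h$ by (A1). Hence the plan with gain $(\lambda/h)G$ satisfies, by the Cauchy–Schwarz inequality,

$$\bigl|h^2\lambda^{-2}J_t-(m_t-V_t)\bigr|\le C\sqrt h\,(1+V_t). \tag{4}$$

To see that (2) is asymptotically sharp, take rates $u_0,u_1,\ldots\in(0,Z]$. A *unit account* opened at date $i$ holds $u_{s-i}z_s^ie$ at date $s\ge i$, where

$$z_s^i=\prod_{j=i}^{s-1}(1-u_{j-i}\hat D_j).$$

Its gain is $1-z^i_s$. When all rates equal $Z$, each factor has first and second moments equal to $\beta$. Two accounts of ages $j\le k$ then have covariance $\beta^k-\beta^{j+k}\ge0$. Thus any collection of accounts with distinct opening dates has total variance at most

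$$\sum_{k\ge1}(2k-1)\beta^k-\beta^2/Z^2=a. \tag{5}$$

Opening one account at every date gives $m_0\to1$ and $V_0\le a$. Scaling this plan by $1/(2a)$, and using (2) and (4), we obtain

$$J^*\sim\frac{\lambda^2}{4ah^2}\qquad(h\to0). \tag{6}$$

## 4 The equilibrium frontier

The frontier involves one more parameter. For a square-integrable random variable $\zeta$, define the seminorm

$$\|\zeta\|_*=\sup_t\operatorname{ess\,sup}\,(\operatorname{Var}_t\zeta)^{1/2},$$

and let

$$\gamma_n=\sup\{\mathbb E\zeta:\ \zeta\in L^2(\mathcal F_n),\ \|\zeta\|_*\le1,\ \zeta\le G_n\text{ for some gain }G\}.$$

This is a Sharpe ratio in which the risk is bounded in every state. Freezing the first $t$ triples gives a conditional version. If $B>0$, $\zeta\in L^2(\mathcal F_{t+n})$, $\zeta\le G_{t+n}-G_t$ and $\operatorname{Var}_s\zeta\le B^2$ for all $s\ge t$, then

$$\mathbb E_t\zeta\le B\gamma_n. \tag{7}$$

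By (A2), $\gamma_1\le(\operatorname{Var}\xi)^{1/2}$. If $\zeta$ is feasible for $\gamma_{n+k}$, then (7) shows that $\mathbb E_n\zeta-\gamma_k$ is feasible for $\gamma_n$. Hence $\gamma_{n+k}\le\gamma_n+\gamma_k$, and we may define

$$\gamma=\lim_{n\to\infty}\frac{\gamma_n}{n}\in[0,\infty),\qquad \chi=\frac1{a\gamma^2}\in(0,\infty].$$

**Lemma 2.** *Every pricing kernel satisfies*

$$\gamma\le\|\xi\|_\infty^{1/2}\,\mathbb E[\xi\log\xi]. \tag{8}$$

*If $\mathbb E|D|^3<\infty$, then $\gamma>0$ and*

$$\gamma^{-2}\le\tfrac14\bigl(1+4\theta^{-2}\bigr)^2+\tfrac83\,\mathbb E|\hat D-1|^3. \tag{9}$$

For $\chi<\infty$ and $\varphi\le1/(1+\chi)$, put

$$x(\varphi)=\min\Bigl\{1,\frac{1+\sqrt{1-(1+\chi)\varphi}}{1+\chi}\Bigr\},\qquad\Phi(\varphi)=2x(\varphi)-x(\varphi)^2 .$$

The main theorem is proved in three steps. We first bound all plans, then construct plans that approach the bound, and finally support them by equilibria.

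**Theorem 1.** *Assume (A1)–(A3) and $\mathbb E|D|^p<\infty$ for some $p>3$. Then $0<\chi<\infty$. For every $\varphi<1/(1+\chi)$,*

$$\lim_{h\to0}\mathcal E_h(\varphi)=\lim_{h\to0}\mathcal P_h(\varphi)=\Phi(\varphi).$$

*If $\varphi>1/(1+\chi)$, no plan has floor $\varphi J^*$ when $h$ is small.*

In particular, equilibria approach the whole pre-commitment value subject to the floor $\varphi J^*$ exactly when $\varphi\le1-\chi$. If no self may prefer to withdraw, the limiting fraction is $\Phi(0)$. It equals $4\chi/(1+\chi)^2$ for $\chi\ge1$, and $1$ otherwise.

**Theorem 2.** *Assume (A1)–(A3).*

*(i) Let $D=\Delta\mu_0+\sqrt\Delta\,\varepsilon$, where $\mu_0\ne0$ and $\varepsilon$ is a fixed centred vector with positive definite covariance and a finite moment of order above three. Then $\chi\to4$ as $\Delta\to0$. Consequently,*

$$\lim_{\Delta\to0}\,\lim_{h\to0}\,\mathcal E_h(0)=\frac{16}{25}.$$

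*(ii) Suppose there is one risky asset, $\mu>0$, and $\mathbb E(D^-)^p=\infty$ for some $p\in(2,3)$. Then $\chi=\infty$, and $\limsup_{h\to0}\mathcal P_h(\varphi)\le0$ for every $\varphi\in\mathbb R$.*

**Remark 1.** If $Q_0=0$, the constant portfolio $\Sigma^{-1}(\lambda\mu/2-\operatorname{Cov}(D,c))$ is an equilibrium, because each self then maximizes $\lambda\mu'v-\operatorname{Var}(D'v+c)$. It is also the equilibrium that backward induction produces for a bounded exit time. Its payoff is $O(1/h)$, which by (6) is a vanishing fraction of $J^*$. Under the assumptions of Theorem 1, there are equilibria that give every self, even after deviations, nearly $J^*/(1+\chi)$.

**Remark 2.** Two kinds of risk explain the curve. Following a trend of slope $m$ creates transitory variance $am^2$, which every self bears. After a long run of losses, further losses must be written off rather than recovered. A self in that position bears the additional variance $m^2/\gamma^2$. Such states can be made rare enough not to affect the initial self, but they cannot be eliminated.

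## 5 Numerical examples

**Example 1. Frequent trading.** Table 1 gives the frontier for $\chi=4$. The supremum of the attainable floors is $J^*/5$. Approaching the full value $J^*$ forces some later self down to about $-3J^*$.

Table 1: The limiting frontier for $\chi=4$

| Floor $\varphi$ | $\uparrow1/5$ | $0$ | $-3/5$ | $-8/5$ | $-3$ |
|---|---|---|---|---|---|
| Initial payoff $\Phi(\varphi)$ | $9/25$ | $16/25$ | $21/25$ | $24/25$ | $1$ |

**Example 2. Symmetric returns.** Let $D=\theta\pm1$ with equal probabilities and $\theta=0.02$. Lemma 2, with $\xi=1\mp\theta$, gives $3.91\le\chi\le4.06$. Hence $0.634\le\Phi(0)\le0.649$.

**Example 3. Rare crashes with the same two moments.** Let $D=\theta-\sqrt{(1-\pi)/\pi}$ with probability $\pi$, and $D=\theta+\sqrt{\pi/(1-\pi)}$ otherwise. The asymptotic value (6) is the same as in Example 2. However, estimate (14) below gives $\gamma=O(\pi^{1/4}\log(1/\pi))$. Thus $\Phi(0)\to0$ as $\pi\to0$.

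## 6 Conclusion

For a geometric exit time with vanishing hazard rate, and returns with a moment of order above three, we have found the efficient frontier of all time-consistent policies in a stationary asset-liability model. In this limit, incentive constraints cost nothing, and the whole loss comes from protecting the later selves. Its size depends on the return distribution beyond its mean and covariance. The borderline tail index three, other exit distributions, growing discounted liabilities and regime switching are not settled here.

## Appendix

### The proof of Lemma 2

*Proof of (8).* Let $L_t=\prod_{s<t}\xi(D_s)$ and $L_t^*=\max_{s\le t}L_s$. Take $\zeta$ feasible for $\gamma_n$, with martingale increments $\eta_t$. Since $\mathbb E[L_n\zeta]\le\mathbb E[L_nG_n]=0$,

$$\mathbb E\zeta\le-\sum_{t<n}\mathbb E[(L_{t+1}-L_t)\eta_{t+1}]\le\Bigl(\sum_{t<n}\mathbb E\frac{L_{t+1}^2-L_t^2}{L_t^*}\Bigr)^{1/2}\Bigl(\sum_{t<n}\mathbb E[L_t^*\eta_{t+1}^2]\Bigr)^{1/2}.$$

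Summation by parts and $\|\zeta\|_*\le1$ bound the last sum by $\mathbb EL_n^*$. For the other sum, use

$$\frac{L_{t+1}^2-L_t^2}{L_t^*}=\frac{L_{t+1}^2}{L_{t+1}^*}-\frac{L_t^2}{L_t^*}+\frac{L_{t+1}^*}{L_t^*}(L_{t+1}^*-L_t^*).$$

As $\mathbb E[L_n^2/L_n^*]\le1$, that sum is at most $\|\xi\|_\infty\mathbb EL_n^*$. Hence $\gamma_n\le\|\xi\|_\infty^{1/2}\mathbb EL_n^*$.

The inequality $L_{t+1}^*-L_t^*\le L_{t+1}\log(L_{t+1}^*/L_t^*)$ and Jensen's inequality under the density $L_n$ give

$$\mathbb EL_n^*\le1+\mathbb E[L_n\log L_n^*]\le1+n\,\mathbb E[\xi\log\xi]+\log\mathbb EL_n^*.$$

Thus $\limsup_n\mathbb EL_n^*/n\le\mathbb E[\xi\log\xi]$, which proves (8).

*Proof of (9).* Put

$$U_s=2\hat D_s-1,\qquad W=-\inf_{k\ge0}\sum_{s<k}U_s. \tag{10}$$

A random walk with positive drift and a finite third moment has a square-integrable infimum [17], so $W\in L^2$. The variable $\zeta=n-\mathbb E_nW$ is at most the gain from holding $2e$ for $n$ periods. Given $\mathcal F_t$, the variable $W$ is a 1-Lipschitz function of an independent copy of itself. Therefore $\|\zeta\|_*^2\le\operatorname{Var}W$, and letting $n\to\infty$ gives $\gamma^2\operatorname{Var}W\ge1$.

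Take $U$ independent of $W$. Then $W'=(W-U)^+$ has the law of $W$. With $Y=(W-U)^-\le U^+$, the difference $W'^3-W^3=(W-U)^3-W^3+Y^3$ is integrable. An integrable difference of identically distributed variables has mean zero, as truncation shows. Since $\mathbb EU=1$, this yields

$$\operatorname{Var}W=\mathbb EW\,(\mathbb EU^2-\mathbb EW)+\tfrac13(\mathbb EY^3-\mathbb EU^3)\le\tfrac14(\mathbb EU^2)^2+\tfrac13\mathbb E(U^-)^3 .$$

Finally, $\mathbb EU^2=1+4\theta^{-2}$ and $U^-\le2|\hat D-1|$. □

### The proof of Theorem 1

#### Step 1: An upper bound for all plans

The estimate (12) below uses only (A1)–(A3). Take $h\to0$ and plans with floor $\varphi J^*$. Write their gains as $(\lambda/h)G$, and put $b=\varphi/(4a)$. By (2), (4) and (6), the variables $m_t$ and $V_t$ are uniformly bounded, and

$$V_t\le m_t-b+o(1).$$

All errors in this step are uniform over dates and states. Along a subsequence, $\bar m_h=\sup_t\operatorname{ess\,sup}m_t$ converges to some $\bar m$. Set $f=\max_{m\le\bar m}(m-am^2)$. Then $\limsup J_0/J^*\le4af$.

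Fix $n$ and let $j\le n$. By (2) and the Cauchy–Schwarz inequality,

$$|m_s-\delta^j\mathbb E_sm_{s+j}|\le(hjV_s/a_h)^{1/2}=o(1).$$

Hence $\mathbb E_sV_{s+j}\ge am_s^2-o(1)$, again by (2). Iterating (3) gives

$$\mathbb E_s\sum_{k<j}\delta^k\eta_{s+k+1}^2\le V_s-\delta^j\mathbb E_sV_{s+j}\le f-b+o(1). \tag{11}$$

In particular, $f\ge b$.

Let $Y_t=\bar m_h/h-M_t\ge0$. Then $G_{t+1}-G_t=\eta_{t+1}+\bar m_h-Y_t+\delta Y_{t+1}$, so

$$\sum_{k<n}\delta^k(G_{t+k+1}-G_{t+k})\ge\sum_{k<n}\delta^k(\eta_{t+k+1}+\bar m_h)-Y_t.$$

The left side is a gain over $n$ periods, and (11) bounds the conditional variances of the right side from date $t$ onward. By (7),

$$\bar m_h\sum_{k<n}\delta^k-Y_t\le\gamma_n\bigl(\sqrt{f-b}+o(1)\bigr).$$

By definition, $\inf_t\operatorname{ess\,inf}Y_t=0$. Letting $h\to0$ and then $n\to\infty$ gives

$$\bar m\le\gamma\sqrt{f-b}. \tag{12}$$

Now let $\gamma>0$ and $x=2a\bar m$.

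- If $x\le0$, then $\varphi\le4af\le0$.
- If $0<x\le1$, then (12) reads $\varphi\le2x-(1+\chi)x^2$. So $x\le x(\varphi)$, while $4af=2x-x^2$.
- If $x>1$, then (12) gives $\varphi\le1-\chi$. So $x(\varphi)=1$ and $4af=1$.

In each case $\varphi\le1/(1+\chi)$ and $4af\le\Phi(\varphi)$. This proves the last assertion of the theorem, and also $\limsup\mathcal P_h(\varphi)\le\Phi(\varphi)$.

#### Step 2: Construction of nearly optimal plans

A *copy* of a strategy is the same rule applied to the triples after a given stopping time. A *block* is a strategy on $\ell$ periods with bounded positions such that $|\mathbb EG_s|\le\ell$ for all $s\le\ell$ and $r=\mathbb EG_\ell/\ell\ge1/2$. With $\nu=G_\ell-\mathbb EG_\ell$, we measure a block by

$$A=\max_{s\le\ell}\operatorname{Var}G_s,\qquad B=\|G_\ell\|_*^2,\qquad\omega=\mathbb E\nu^2+\ell^{2-p}\,\mathbb E|\nu|^p .$$

The first lemma lengthens a block and reduces its final error at almost no cost.

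**Lemma 3.** *For $\epsilon\in(0,1/4)$ there is $\omega_*>0$ with the following property. Every block with $r_0\ge3/4$ and $\omega_0\le\omega_*$ is the initial term of a sequence of blocks, indexed by $k\ge0$, such that:*

*(a) block $k$ consists of successive copies of block $0$, each multiplied by a factor in $[-1,1]$ known at its start;*

*(b) $r_k\ge r_0-\epsilon$, $A_k\le A_0+\epsilon$ and $B_k\le B_0+\epsilon$;*

*(c) in block $k$, $\operatorname{Var}_tG_s\le A_0+(1+\epsilon)B_0+3\epsilon$ whenever $t+\ell_0\le s\le\ell_k$;*

*(d) $\ell_{k+1}/\ell_k\to\infty$ and $\omega_k\ell_{k+2}/\ell_k\to0$.*

*Proof.* Take a block and integers $n\ge j\ge2$ with $n\omega\le1$. Run $n$ copies, with total gain $nr\ell+T$. Put

$$K=jr\ell,\qquad\psi=-\max\{-1,\min\{1,T/K\}\},$$

and run $j$ further copies multiplied by $\psi$. Let $H_s$ be the unmultiplied gain of this second phase, and write $H_{j\ell}=K+T'$. The new block has length $\ell'=(n+j)\ell$, and

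$$G'_{n\ell+s}=nr\ell+T+\psi H_s,\qquad|T+\psi K|=(|T|-K)^+ .$$

We have $|\mathbb EG'_s|\le\ell'$. Also $|\mathbb E(T+\psi K)|\le\mathbb ET^2/K\le1$, so $r'\ge r-(j+1)/n$.

Rosenthal's inequality [19] gives

$$\mathbb E|T|^p\le C_p\bigl(n\mathbb E|\nu|^p+(n\mathbb E\nu^2)^{p/2}\bigr)\le C_p\,n\ell^{p-2}\omega,$$

and the same bound holds for $T'$. Moreover,

$$\mathbb E\nu'^2\le K^{2-p}\,\mathbb E|T|^p+(n\omega/K^2)\,j\omega .$$

Together these imply $\omega'\le C_p'(nj^{2-p}+1/j)\,\omega$.

Since $-\ell\le\mathbb EH_s\le K+\ell$, the map $T\mapsto T+\psi\,\mathbb EH_s$ is $(1+2/j)$-Lipschitz. For $s=j\ell$ it is 1-Lipschitz. The process $H$ is independent of the first phase. By the law of total variance, whenever $s$ lies beyond the end of the copy running at date $t$,

$$\operatorname{Var}_tG'_s\le(1+2/j)^2(B+n\omega)+j\omega+A. \tag{13}$$

The same decomposition gives $A'\le A+5n\omega$ and $B'\le B+2n\omega$.

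Because $p>3$, we can fix $\alpha\in(1/(p-2),1)$. Iterate the construction with $n_k=2^kn_0$ and $j_k=\lceil n_k^\alpha\rceil$. Choose $n_0$ so large that

$$C_p'(n_kj_k^{2-p}+1/j_k)\le\tfrac18\ \text{ for all }k,\qquad\sum_k\frac{j_k+1}{n_k}\le\epsilon,\qquad(1+2/j_0)^2\le1+\epsilon.$$

Then choose $\omega_*$ with $5\omega_*\sum_kn_k8^{-k}\le\epsilon$. Induction gives $\omega_k\le8^{-k}\omega_*$, and (a), (b) and (d) follow. Property (c) follows from (13) for dates in different copies, and by induction for dates in the same copy. □

The second lemma realizes the rate $\gamma$ with bounded positions and without discarding wealth.

**Lemma 4.** *For $b>\gamma^{-2}$ there is $C$ with the following property. For every integer $k\ge1$ and every $|d|\le k$, some strategy on at most $k+C$ periods has positions bounded by $C|d|/k$, and a final gain $G$ with $\mathbb EG=d$ and $\|G\|_*^2\le b$. It can be taken linear in $d$.*

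*Proof.* By scaling, it suffices to obtain a mean of at least $k$ with positions bounded independently of $k$. Fix $\gamma^{-2}<b_1<b_0<b$ and a large $\Lambda\ge1$.

*A recovery rule.* For large $n$ there are a gain $G$ and $\zeta^0\le G_n$ with $\|\zeta^0\|_*^2\le b_1$ and $\mathbb E\zeta^0\ge n+2\Lambda$. Put $\zeta^0_s=\mathbb E_s\zeta^0$, with increments $\eta_s$, and $d_s=\zeta^0_s-G_s$. By (7), $d_s\le C$. Stop trading at the first date $\rho$ with $d_\rho\le0$. Then $1\le\rho\le n$.

For $s<\rho$ we have $D_s'v_s\ge\eta_{s+1}-C$, so $\mathbb E_s(D_s'v_s)^-$ is bounded. Assumptions (A1) and (A2) give $\min_{|v|=1}\mathbb E(D'v)^->0$. The stopped positions are therefore bounded.

For $R>0$, set

$$\zeta=\max\bigl\{\zeta^0_\rho,\ \min\{G_\rho,\ \zeta^0_{\rho-1}-R\}\bigr\}.$$

Then $0\le G_\rho-\zeta\le|G_\rho-G_{\rho-1}|+R$. Passing from $\zeta^0_\rho$ to $\zeta$ replaces each increment $\eta_s$, $s\le\rho$, by $\eta_s+g_s$, where $g_s$ is adapted and $0\le g_s\le(-\eta_s-R)^+$. Thus $|\eta_s+g_s|\le|\eta_s|$ and $\mathbb E_{s-1}g_s\le b_1/R$. Centring these increments shows that $\|\zeta\|_*\le\sqrt{b_1}+nb_1/R$.

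Take $R$ large and subtract a nonnegative constant from $\zeta$. We obtain an $\mathcal F_\rho$-measurable $\zeta$ with

$$\mathbb E\zeta=n+2\Lambda,\qquad\|\zeta\|_*^2\le b_0,\qquad0\le G_\rho-\zeta\le C(1+|D_{\rho-1}|).$$

*A reserve.* Start with $Y_0=0$ and act as follows at successive decision dates.

- If $Y\le0$, spend $n$ periods on a copy of the recovery rule, and add $2\Lambda+G_\rho-\zeta$ to $Y$.
- If $Y>0$, hold $2e$ for one period and add $2\hat D-1$ to $Y$. If the result is below $-\Lambda$, raise it to $-\Lambda$.

Call a maximal run of moves of the second kind a *walk*. At each decision date $s$, the total gain equals $s+Y_s+N_s-P_s$. Here $N$ is the sum of the centred variables $\zeta$, and $P$ is the sum of the raises. Interpolated by conditional expectations, $N$ is a martingale.

Let $q=\Pr\{W\ge\Lambda\}$, with $W$ as in (10). Each recovery leaves $Y\ge\Lambda$, so it is followed by another one with conditional probability at most $q$. Given any $\mathcal F_t$, the expected number of current and future recoveries is thus at most $1/(1-q)$. The expected number of walks is at most one more. Each walk has at most one raise, bounded by a copy of $(W-\Lambda)^+$. For any bounded stopping time $\tau$, it follows that

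$$\|N_\tau\|_*^2\le\frac{b_0}{1-q},\qquad\max\{\|P_\tau\|_*,\mathbb EP_\tau\}\le\Bigl(1+\frac1{1-\sqrt q}\Bigr)\|(W-\Lambda)^+\|_2 .$$

Choose $\Lambda$ so that these bounds give $\mathbb EP_\tau\le1$ and $\|N_\tau-P_\tau\|_*\le b_2^{1/2}$ for some $b_2<b$.

*Removing the overshoot.* Let $\tau$ be the first decision date with $\tau+Y_\tau\ge k+1$, and let $O=\tau+Y_\tau-k-1$. Since $Y\ge-\Lambda$, we have $\tau\le k+C$.

The value of $O$ becomes known either at a step of a walk or at the date $\rho$ of a recovery. Afterwards its conditional variance is zero. During a walk, $s+Y_s$ has steps $2\hat D$. This random walk is transient, so its expected number of visits to a unit interval is uniformly bounded. Hence, at any date $t$ before $O$ is known,

$$\mathbb E_t\bigl[((O-R')^+)^2\bigr]\le C\sum_{i\ge0}\mathbb E\bigl[((2\hat D-i-R')^+)^2\bigr]+C\,\mathbb E\bigl[((C(1+|D|)-R')^+)^2\bigr].$$

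Since $\mathbb E|D|^3<\infty$, we conclude that $\|(O-R')^+\|_*\to0$ as $R'\to\infty$, uniformly in $k$.

After $\tau$, hold $-\min\{O,R'\}e/j$ for $j$ periods. The final gain is

$$k+1+N_\tau-P_\tau+(O-R')^++N',$$

where $\mathbb EN'=0$ and $\|N'\|_*^2\le R'^2/(j\theta^2)$. Choosing $R'$ and then $j$ large completes the proof. □

The third lemma attains both variance constants in a single block.

**Lemma 5.** *For $\epsilon\in(0,1/20)$ there are blocks with $r\ge1-5\epsilon$, $A\le a+3\epsilon$, $B\le\gamma^{-2}+2\epsilon$ and arbitrarily small $\omega$.*

*Proof.* The derivative of $\mathbb E|1-u\hat D|^p$ at $u=0$ is $-p$. So $\varrho=\|1-u\hat D\|_p<1$ for some $u\in(0,Z]$. Use unit accounts with rate $Z$ for their first $I$ periods and rate $u$ afterwards. Open one at each of the dates $0,\ldots,n-1$, and stop at date $n+\lceil\sqrt n\rceil$.

By (5), the accounts of age at most $I$ have total variance at most $a$. The older ones have total standard deviation at most $\beta^{I/2}/(1-\varrho)$. Fix $I$ so that $A<a+\epsilon$ for all $n$. We have $0\le\mathbb EG_s\le n$, and $r\to1$ and $\|\nu\|_p\to0$ as $n\to\infty$. Truncating the positions changes the gains arbitrarily little in $L^p$.

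Lemma 3 therefore applies. It supplies blocks with $\ell\to\infty$, $\omega\to0$, $r\ge1-2\epsilon$ and $A\le a+2\epsilon$. By (a), their positions are bounded by a constant $C$ independent of $\ell$, and

$$|\mathbb E_s[G_\ell-G_s]|\le\ell-s+C.$$

It remains to reduce $B$. Put $d_s=r\ell-G_s$, and let $\rho$ be the first date with $|d_s|>\ell-s+\epsilon\ell$, or $\ell$ if there is none before $\ell$. At $\rho$, switch to the strategy of Lemma 4 with

$$b=\gamma^{-2}+\epsilon,\qquad k=\ell-\rho+\lceil2\epsilon\ell\rceil,\qquad d=\max\{-k,\min\{k,d_\rho\}\}.$$

For large $\ell$, the new strategy ends by date $\ell'=\lfloor(1+3\epsilon)\ell\rfloor$. Its final gain is $r\ell-(d_\rho-d)+N'$, where $\mathbb E_\rho N'=0$ and $\|N'\|_*^2\le b$.

By the definition of $\rho$, we have $|d_\rho-d|\le(|G_\rho-G_{\rho-1}|+1-\epsilon\ell)^+$. Summing over the possible values of $\rho$ gives $\|d_\rho-d\|_*^2\le C\ell^{3-p}\to0$. Hence $B'\le\gamma^{-2}+2\epsilon$ for large $\ell$.

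To control the other quantities, note that $d_\rho=\mathbb E_\rho[G_\ell-G_\rho]-\mathbb E_\rho\nu$. If $\rho<\ell$, then $|\mathbb E_\rho\nu|\ge\epsilon\ell-C$, and both strategies have bounded positions. If $\rho=\ell$, the later positions are bounded by $C|\nu|/\ell$. In either case, the $\mathcal F_\rho$-conditional $L^p$ norm of $G'_s-G_{s\wedge\ell}$ is at most $C|\mathbb E_\rho\nu|$. Therefore

$$\mathbb E|G'_s-G_{s\wedge\ell}|^q\le C\,\mathbb E|\nu|^q\qquad(q=2,p;\ s\le\ell').$$

This gives $\omega'\le C\omega\to0$, $A'\le A+o(1)$, $|\mathbb EG'_s|\le\ell'$ and $r'\ge(1-2\epsilon)/(1+3\epsilon)-o(1)$, as required. □

Now apply Lemma 3 once more, starting from a block of Lemma 5. For small $h$, choose $k$ with $\ell_{k+1}\le1/h<\ell_{k+2}$. By (d), $h\ell_k\to0$ and $\omega_k/(h\ell_k)\to0$. Let $v$ be the plan that repeats block $k$ forever.

Its positions are bounded independently of $h$. Thus

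$$|\mathbb E_t[G_s-G_t]-r_k(s-t)|\le C\ell_k=o(1/h).$$

By (b), (c) and the independence of the copies, $\operatorname{Var}G_s\le A_0+\epsilon+s\omega_k/\ell_k$, and

$$\operatorname{Var}_tG_s\le A_0+(1+\epsilon)B_0+3\epsilon+(s-t)\omega_k/\ell_k\qquad(s\ge t+\ell_0).$$

The dates $s<t+\ell_0$ contribute only $O(h)$ to $V_t$. Since $\epsilon$ is arbitrary, we have shown the following. For every $\epsilon>0$ and all small $h$, there is such a plan with

$$|m_t-1|\le\epsilon,\qquad V_0\le a+\epsilon,\qquad V_t\le a+\gamma^{-2}+\epsilon\quad\text{for all }t.$$

Put $v^x=\lambda xv/(2ah)$ for $0<x\le1$. By (4) and (6),

$$J_0/J^*\ge2x-x^2-C\epsilon,\qquad J_t/J^*\ge2x-(1+\chi)x^2-C\epsilon$$

for small $h$, with $C$ independent of $\epsilon$. The second bound also holds along a copy of $v^x$ started after any history.

#### Step 3: Equilibrium

Let $\varphi<1/(1+\chi)$, and choose distinct $x_1,x_2\in(1/(1+\chi),x(\varphi))$. For small $\epsilon$ and $h$, both $v^{x_1}$ and $v^{x_2}$ have floor $\varphi J^*$.

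Define a policy as follows. Start with $v^{x_1}$. Whenever the position at some date $t$ differs from the prescribed one, start a new copy at date $t+1$. Use $v^{x_1}$ if $\hat D_t\le1$, and $v^{x_2}$ otherwise. Both cases have positive probability. This policy has bounded positions and floor $\varphi J^*$.

Suppose self $t$ deviates to a position $u$. Let $I=\mathbf 1\{\hat D_t>1\}$, and let $G$ be the gain of $v$. Then

$$\mathbb E_{t+1}X_{t+j}-\mathbb E_tX_{t+j}=u'(D_t-\mu)+\Theta_j,$$

where

$$\Theta_j=\frac{\lambda(x_2-x_1)}{2ah}(I-\mathbb EI)\,\mathbb EG_{j-1}+\bigl(\mathbb E_{t+1}F_{t+j}-\mathbb E_tF_{t+j}\bigr).$$

The last bracket is bounded in conditional $L^2$, uniformly in $j$. Put $\bar\Theta=\sum_jh\delta^{j-1}\Theta_j$ and $\sigma^2=\operatorname{Var}_t(u'D_t+\bar\Theta)$. The law of total variance gives

$$V_t(X)\ge\sigma^2+\sum_jh\delta^{j-1}\mathbb E_t(\Theta_j-\bar\Theta)^2 .$$

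We know that $\mathbb EG_{j-1}=r_kj+o(1/h)$ uniformly in $j$, with $r_k\ge1/2$. The exit time has standard deviation asymptotic to $1/h$. Hence the last sum is at least $c\,h^{-4}$ for some $c>0$, while $(\mathbb E_t\bar\Theta^2)^{1/2}=O(h^{-2})$. Moreover,

$$M_t(X)=\mu'u+O(h^{-2})\le\theta\sigma+O(h^{-2}).$$

Uniformly in $u$, the deviating self therefore obtains at most $Ch^{-2}-c\,h^{-4}$. For small $h$ this is below $\varphi J^*$, so the policy is an equilibrium.

Letting $h\to0$, then $\epsilon\to0$, and finally $x_1\uparrow x(\varphi)$ gives $\liminf\mathcal E_h(\varphi)\ge\Phi(\varphi)$. Together with Step 1 and $\mathcal E_h\le\mathcal P_h$, this proves Theorem 1. □

### The proof of Theorem 2

(i) Here $\theta^2=\Delta\mu_0'\operatorname{Cov}(\varepsilon)^{-1}\mu_0$ and $\mathbb E|\hat D-1|^3=O(\theta^{-3})$. So (9) gives $\liminf\gamma/\theta^2\ge1/2$.

Let $\varepsilon_R$ be the centred version of $\varepsilon\mathbf 1\{|\varepsilon|\le R\}$. For large $R$, put $g=\mu_0'(\mathbb E[\varepsilon_R\varepsilon'])^{-1}\varepsilon_R$. Then $g$ is bounded and centred, $\mathbb E[g\varepsilon]=\mu_0$, and $\mathbb Eg^2\to\theta^2/\Delta$ as $R\to\infty$.

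For fixed $R$ and small $\Delta$, the variable $\xi=1-\sqrt\Delta\,g$ is a pricing kernel. It satisfies $\|\xi\|_\infty\to1$ and $\mathbb E[\xi\log\xi]\sim\Delta\,\mathbb Eg^2/2$. Applying (8) and letting $R\to\infty$ gives $\limsup\gamma/\theta^2\le1/2$. Hence $\chi\to4$, and Theorem 1 gives the limit $16/25$.

(ii) Let $x>0$ with $\pi=\Pr\{D<-x\}>0$, and put

$$q=\frac{\mu}{\mu-\mathbb E[D\mid D<-x]}\le\frac\mu x,\qquad\xi=1-q+\frac q\pi\,\mathbf 1\{D<-x\}.$$

This is a pricing kernel, and convexity gives $\mathbb E[\xi\log\xi]\le q\log(1/\pi)$. By (8),

$$\gamma\le\Bigl(\frac\mu x+\frac{\mu^{3/2}}{\sqrt{x^3\pi}}\Bigr)\log\frac1\pi. \tag{14}$$

Fix $p'\in(p,3)$. Since $\mathbb E(D^-)^p=\infty$, we have $\pi\ge x^{-p'}$ along a sequence $x\to\infty$. Thus $\gamma=0$. In Step 1 of the preceding proof, (12) now forces $\bar m\le0$, and so $\limsup J_0/J^*\le4af\le0$. □
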